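# NONUNIQUENESS OF LERAY–HOPF SOLUTIONS WITH SMALL DATA FOR A GENERALIZED BOUSSINESQ MODEL IN TWO AND THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Boussinesq equations with temperature dependent viscosity in a smooth bounded domain of $\mathbb R^N$, $N=2,3$. The viscosity law is of class $C_b^2$, is bounded away from zero, has nonzero derivative at $0$, and converges at a mild rate at $+\infty$. Let $0\le r,s<N/2$. When $r+s<N-1$, we construct arbitrarily small initial velocities in $H^s$ and unbounded, sign changing temperatures in $H^r$ for which the unforced system has a continuum of Leray–Hopf solutions. In particular, uniqueness in the energy class fails in two dimensions. The rough temperature can be replaced by a small heat source. If the oscillation of the viscosity is small, the range is sharp: small data with $r+s\ge N-1$ have only one solution.

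**Key words.** Boussinesq model, temperature dependent viscosity, nonuniqueness, distributed control.

**AMS subject classifications.** 35Q35, 35A02, 76D03, 49J20

## 1. Introduction

This work concerns the state equation of an optimal control problem studied by Boldrini, Fernández-Cara and Rojas-Medar [2]. Informally, we ask how rough the data and the control may be before they cease to determine the flow.

Let $\Omega\subset\mathbb R^N$ be bounded, $N=2$ or $3$, $0<T<\infty$ and $Q=\Omega\times(0,T)$. With the two external fields of [2] set to zero, the velocity $u$, pressure $\pi$ and temperature $\theta$ produced by a heat source $v$ satisfy

$$
\begin{cases}
u_t-\operatorname{div}(\nu(\theta)\nabla u)+u\cdot\nabla u+\nabla\pi=\alpha\theta g,\qquad \operatorname{div}u=0&\text{in }Q,\\
\theta_t-k\Delta\theta+u\cdot\nabla\theta=v&\text{in }Q,\\
u=0,\quad\theta=0&\text{on }\partial\Omega\times(0,T),\\
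u(0)=u_0,\quad\theta(0)=\theta_0&\text{in }\Omega.
\end{cases}\tag{1.1}
$$

The analysis in [2] relies on unique solvability for small $u_0\in H^1$, $\theta_0\in H^2$ and $v\in L^\infty(0,T;L^2)\cap L^2(0,T;H^1)$. Its cost functional, however, measures $v$ only in $L^2(Q)$, and its last section asks what happens for weak solutions.

We take $u_0\in H^s$ and $\theta_0\in H^r$, where $0\le r,s<N/2$, and $v\in L^{p(r)}(Q)$, where

$$\frac{N+2}{p(r)}=\frac N2+2-r.\tag{1.2}$$

Under the hypotheses of Section 2.1 we prove the following.

- If $r+s<N-1$, there are arbitrarily small data with a continuum of Leray–Hopf solutions. One may take either $v=0$ or $\theta_0=0$ (Theorem 4.1). This requires $\nu'(0)\ne0$ and a mild convergence of $\nu$ at $+\infty$. The oscillation of $\nu$ is arbitrary.
- If $r+s\ge N-1$ and the oscillation of $\nu$ is small, small data have only one Leray–Hopf solution (Theorem 3.1).

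Both results apply, for instance, to $\nu(\theta)=1-\epsilon(1+\tanh\theta)$ with $\epsilon>0$ small. For such a law, let $N=3$ and keep the hypothesis $u_0\in H^1$ of [2]. Uniqueness for small data then extends to $\theta_0\in H^1$ and $v\in L^2(Q)$. It extends to no space $H^r$ with $r<1$, and to no space $L^p(Q)$ with $p<2$.

Let us recall what is known. Lorca and Boldrini [10] obtained global weak and local strong solutions. In the whole plane, with the symmetric stress, Wang and Zhang [14] proved global well-posedness for smooth data. In that setting He and Liao [6] proved uniqueness of weak solutions for $u_0\in L^2$ and $\theta_0\in H^1$. They remark that uniqueness is not expected below $H^1$ [6, Remark 1.3]. To our knowledge no counterexample was known for either form of the stress. With constant viscosity, two-dimensional weak solutions are unique.

For the three-dimensional Navier–Stokes equations, nonunique Leray–Hopf solutions were found by Albritton, Brué and Colombo [1] with a force. Unforced examples are due to Hou, Wang and Yang [8] and to Hou, Qin, Song and Zhang [7]. Such examples cannot exist for $N=2$, nor for small $u_0\in H^1$ without a force.

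We borrow the general idea of lacunary data that pass information from arbitrarily small scales to larger ones. It appears in Palasek [12], Coiculescu and Palasek [3], and [7]. The way the information is amplified here is different, and it works at vanishing Reynolds number.

Briefly, the data consist of alternating weak vortices and intense temperature patterns at scales tending to zero. Each pattern has many vanishing moments, so that it disappears quickly if left alone. A small velocity perturbation displaces its hot center and leaves a slowly decaying thermal dipole. The dipole changes the viscosity inside the next vortex, and this creates a velocity perturbation that reaches the next pattern. The main difficulty is that the perturbation has to cross a region where the viscosity changes by an amount of order one. This is handled in Lemmas 4.2 and 4.3.

## 2. Preliminaries and Hypotheses

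Let $H$ and $V$ be the usual solenoidal subspaces of $L^2(\Omega)^N$ and $H_0^1(\Omega)^N$. We write $P$ for the Helmholtz projection in $\Omega$ or $\mathbb R^N$, and $A$ for the Stokes operator. Put $V^s=D(A^{s/2})\subset H^s$, so that $V^0=H$ and $V^1=V$.

Throughout, $d=N+2$, the symbol $\|\cdot\|_q$ denotes a space-time $L^q$ norm, and $L^qL^{q'}$ means $L^q$ in time with values in $L^{q'}$. We set

$$\|f\|_{E(I)}=\sup_{t\in I}\|f(t)\|_{L^2}+\|\nabla f\|_{L^2(I;L^2)}.$$

If $f$ vanishes on the boundary, then $\|f\|_{2d/N}\le C\|f\|_E$, with $C$ depending only on $N$. For $X=(x,t)$, $t>0$, put $|X|=\max(|x|,\sqrt t)$ and $Z_\lambda=\{|X|<\lambda\}$. The ball of radius $\lambda$ about $0$ is $B_\lambda$.

Let $u_0\in H$, $\theta_0\in L^2$ and $v\in L^{p(0)}(Q)$. A *Leray–Hopf solution* is a weak solution of (1.1), weakly continuous in time, with $u\in L^\infty H\cap L^2V$ and $\theta\in L^\infty L^2\cap L^2H_0^1$, such that for all $t$

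$$
\begin{aligned}
\tfrac12\|u(t)\|_{L^2}^2+\int_0^t\!\!\int\nu(\theta)|\nabla u|^2&\le\tfrac12\|u_0\|_{L^2}^2+\int_0^t\!\!\int\alpha\theta g\cdot u,\\
\tfrac12\|\theta(t)\|_{L^2}^2+k\int_0^t\!\!\int|\nabla\theta|^2&\le\tfrac12\|\theta_0\|_{L^2}^2+\int_0^t\!\!\int v\theta.
\end{aligned}
$$

Since $p(0)$ is conjugate to $2d/N$, the Galerkin method gives such a solution.

Let $\Gamma_t$ be the kernel of $e^{t\Delta}$ in $\mathbb R^N$. If $f$ is supported in $B_\lambda$ and its moments of order less than $m$ vanish, Taylor's formula gives

$$|\nabla^je^{t\Delta}f(x)|\le C\|f\|_{L^1}(\lambda/\sqrt t)^m\,t^{-(N+j)/2}e^{-c|x|^2/t}\qquad(t\ge\lambda^2).\tag{2.1}$$

The following estimates are classical.

**Proposition 2.1.** *Let $\Omega$ be smooth and bounded, and let $y_t+\nu_1Ay=P\operatorname{div}F$, $y(0)=0$, with $\nu_1>0$ constant. If $1<q<d$ and $1/q^*=1/q-1/d$, then*

$$\|\nabla y\|_q+\|y\|_{q^*}\le C\|F\|_q.$$

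*The same holds for the solution $y=\mathcal HF$ of $y_t-k\Delta y=\operatorname{div}F$ with zero initial and boundary values.*

For the gradient estimate, see Koch and Solonnikov [9]. The other follows from the $L^q$–$L^{q^*}$ semigroup bounds (see Giga [5]) and the Hardy–Littlewood–Sobolev inequality in time.

We also need a whole space result. Its second estimate is an instance of the argument of Meyers [11].

**Proposition 2.2.** *Let $\mu$ be measurable on $\mathbb R^N\times(0,\infty)$, with $0<\nu_0\le\mu\le\nu_1$, and let $F\in L^2$. The solenoidal energy solution of*

$$W_t-P\operatorname{div}(\mu\nabla W)=P\operatorname{div}F,\qquad W(0)=0\tag{2.2}$$

*satisfies, with $q_0>2$ and $C$ depending only on $N,\nu_0,\nu_1$,*

$$
\begin{gathered}
\|W\|_E\le C\|F\|_2,\qquad\|\nabla W\|_{q_0}\le C\|F\|_{q_0},\\
\|\nabla W\|_{L^\infty L^2}\le C\big(\|\mu_t\|_\infty^{1/2}\|F\|_2+\|\nabla F\|_2\big).
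\end{gathered}
$$

*Proof.* The first and third estimates follow by testing with $W$ and $W_t$. For the second, let $\mathcal L$ be the map $F\mapsto\nu_1\nabla W$ in the case $\mu\equiv\nu_1$. It has norm at most one on $L^2$, and it is bounded on $L^4$ by maximal regularity. By interpolation, its norm on $L^{q_0}$ times $1-\nu_0/\nu_1$ is less than one for some $q_0>2$. The identity $\nu_1\nabla W=\mathcal L(F+(\mu-\nu_1)\nabla W)$ is then solved by a Neumann series in $L^2\cap L^{q_0}$. □

### 2.1. Technical Hypotheses

- **(H₁)** $\Omega\subset\mathbb R^N$, $N=2$ or $3$, is a smooth bounded domain. We place the origin inside $\Omega$.
- **(H₂)** $k$ and $\alpha$ are positive constants, and $g\in L^\infty(Q)^N$.
- **(H₃)** $\nu\in C_b^2(\mathbb R)$ and $0<\nu_0\le\nu\le\nu_1$.
- **(H₄)** $\nu'(0)\ne0$, and there is $\nu_\infty$ such that $(\nu(\theta)-\nu_\infty)\log\log\theta\to0$ as $\theta\to+\infty$.

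We write $\bar\nu=\nu(0)$.

## 3. Setting of the Problem and Uniqueness of Solutions

For $0\le r,s<N/2$, we measure the data by

$$\mathcal N=\|u_0\|_{V^s}+\|\theta_0\|_{H^r}+\|v\|_{p(r)}.$$

**Theorem 3.1.** *Assume (H₁)–(H₃), $0\le r,s<N/2$ and $r+s\ge N-1$. There is $\varepsilon_0=\varepsilon_0(\Omega,T,r,\nu_1)>0$ such that, if $\nu_1-\nu_0\le\varepsilon_0$ and $\mathcal N$ is sufficiently small, then (1.1) has exactly one Leray–Hopf solution.*

*Proof.* Put $a=N/2-r\in(0,1)$. We may assume $s=N/2-1+a$. Set

$$\beta=\frac d{2-a},\qquad\beta^*=\frac d{1-a},\qquad\gamma=\frac da.$$

Let $(u,\theta)$ be any Leray–Hopf solution. Then $\|\theta\|_E\le C\mathcal N$. Keeping $\theta$ fixed, consider

$$y_t+\nu_1Ay=P\operatorname{div}\big((\nu(\theta)-\nu_1)\nabla y-y\otimes y\big)+P(\alpha\theta g),\qquad y(0)=u_0.$$

The contributions of $u_0$ and $\alpha\theta g$ are bounded by $C\mathcal N$ in $L^q(0,T;V^{s+2/q})$ for $q=\beta,\beta^*$, because $s+2/q<2$. By the Sobolev embedding they are bounded by $C\mathcal N$ in the norm $\|\nabla y\|_\beta+\|y\|_{\beta^*}$. Since $\beta^*>2\beta$, Proposition 2.1 and the contraction principle give a solution $y$ of size $C\mathcal N$ in this norm.

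In particular $y\in L^d(Q)$. Serrin's weak-strong argument [13] applies to $u$ and $y$, which have the same viscosity and force. It gives $\|u-y\|_E\le C\|y\|_d\|u-y\|_E$, so $u=y$.

Next, $\theta+\mathcal H(u\theta)$ solves the linear heat equation with data $\theta_0$ and $v$. Its $L^\gamma$ norm is at most $C\mathcal N$, because $H^r\subset L^{N/a}$ and $1/p(r)=1/\gamma+2/d$. On each $L^q(Q)$, $2\le q<\infty$, the operator $\mathcal H(u\,\cdot)$ has norm at most $C_q\|u\|_d$. A Neumann series in $L^2$ and $L^\gamma$ yields $\|\theta\|_\gamma\le C\mathcal N$.

Finally, let $(w,\phi)=(u_1-u_2,\theta_1-\theta_2)$ be the difference of two solutions, and let $1/q=1/2-1/\beta$. We have $\phi+\mathcal H(u_1\phi)=-\mathcal H(w\theta_2)$ and $1/q+1/d=N/(2d)+1/\gamma$. Hence

$$\|\phi\|_q\le C\|w\|_{2d/N}\|\theta_2\|_\gamma\le C\mathcal N\|w\|_E.$$

Both velocities lie in $L^4(Q)$, so we may test the equation for $w$ with $w$. This gives

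$$\|w\|_E\le C\big(\|\phi\|_q\|\nabla u_2\|_\beta+\|u_2\|_d\|w\|_E+\|\phi\|_2\big)\le C\mathcal N\|w\|_E.$$

Thus $w=0$ and $\phi=0$. □

## 4. Nonuniqueness below the Threshold

We now show that the condition $r+s\ge N-1$ cannot be relaxed.

**Theorem 4.1.** *Assume (H₁)–(H₄), $0\le r,s<N/2$ and $r+s<N-1$. For every $\varepsilon>0$ there are data with $\mathcal N<\varepsilon$ for which (1.1) has a continuum of distinct Leray–Hopf solutions. They can be chosen in either of the following ways:*

*(i) $v=0$;*

*(ii) $\theta_0=0$.*

*In both cases the initial data have compact support in $\Omega$ and are smooth outside the origin.*

The proof needs two profiles and three lemmas. Fix $a$ with

$$\max(0,\,s+1-N/2)<a<\min(1,\,N/2-r),\tag{4.1}$$

and put $\kappa=a/4$ and $K=32/a$. The remaining parameters are chosen in this order:

1. a small $\delta\in(0,1/K)$;
2. an integer $m\ge20/\delta$;
3. a large $R\ge2$ and a small $\eta\in(0,1/2)$;
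4. a large integer $n_0$.

Constants $C_*$ are independent of $R,\eta,n_0$. Constants $C,c$ are independent of $n_0$.

**The temperature profile.** Let $\Theta^+\ge0$ be smooth, of integral one, and positive exactly on $\{|x-e_1|<\eta\}$. Choose $\varphi_\beta\in C_c^\infty(\{1<|x|<2\})$, $|\beta|<m$, dual to the monomials of degree less than $m$. With $R_1=C_*R$, define

$$\Theta(x)=\Theta^+(x)-\sum_{|\beta|<m}\Big(\int y^\beta\Theta^+(y)\,dy\Big)R_1^{-N-|\beta|}\varphi_\beta(x/R_1).$$

The moments of $\Theta$ of order less than $m$ vanish, and $\|\Theta\|_{L^1}\le C_*$.

Put $h=e^{kt\Delta}\Theta$ and $h^+=e^{kt\Delta}\Theta^+$. On $Z_R$, comparison of the Gaussians gives

$$|h-h^+|\le C_m\,h^+\exp\Big(-\frac{(R_1-R)^2-4R^2}{4kR^2}\Big).$$

We fix $R_1/R$ so that $|h-h^+|\le h^+/2$ on $Z_R$. By (2.1), on the time interval $(0,\infty)$,

$$\|h\|_{L^1L^2}\le C_*R^{2-N/2},\qquad\big\||X|h\big\|_{L^1L^2}\le C.\tag{4.2}$$

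**The velocity profile.** Write $\nabla^\perp=(\partial_2,-\partial_1)$, adding a zero third component if $N=3$. Take a polynomial $\mathsf p$ with $\Delta^m\mathsf p=(3x_1^2x_2-x_2^3)/6$, and $\chi_0\in C_c^\infty(B_2)$ equal to one on $B_1$. Set

$$\Psi=\frac{(k+\bar\nu)(k+\nu_\infty)}{c_N\,\nu'(0)}\,\Delta^{m+1}(\chi_0\mathsf p),\qquad c_2=\frac1{2\pi},\quad c_3=\frac3{8\pi}.$$

Then $\Psi$ is supported in $1\le|x|\le2$, and its moments of order less than $m$ vanish.

To first order, a thermal dipole $z\in\mathbb R^N$ produces in this vortex the stress

$$F_z=-\nu'(0)\,(z\cdot\nabla\Gamma_{kt})\,\nabla e^{\bar\nu t\Delta}\nabla^\perp\Psi.$$

Since $\Psi$ vanishes near the origin,

$$|F_z|+|\nabla F_z|\le C_*|z|(1+|X|)^{-2N-2}.\tag{4.3}$$

Integration by parts and the semigroup property give

$$
\begin{aligned}
\Sigma_z:=\iint F_z&=\frac{\nu'(0)}{k+\bar\nu}(z\cdot\nabla)\nabla(-\Delta)^{-1}\nabla^\perp\Psi(0)\\
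&=-\frac{k+\nu_\infty}{c_N}\begin{pmatrix}z^{(1)}&-z^{(2)}\\-z^{(2)}&-z^{(1)}\end{pmatrix}.
\end{aligned}\tag{4.4}
$$

Here $z^{(i)}$ is the $i$-th component of $z$, and the matrix is bordered by zeros if $N=3$.

The first lemma says that, seen from the origin, the viscosity of a very hot pattern is almost a function of time alone.

**Lemma 4.2.** *Let $\mu=\nu(Mh)$ and $\Lambda=\log M$. Put $\bar\mu(t)=\bar\nu$ for $t<(1-\eta)^2/(4k\Lambda)$, and $\bar\mu(t)=\nu_\infty$ afterwards. Let $\omega(\lambda)=\lambda^{-d/2}\|\mu-\bar\mu\|_{L^2(Z_\lambda)}$. Then*

$$\sum_{j\ge0}\omega(2^{-j}R)\to0\qquad\text{as }M\to\infty.$$

*Proof.* Since $h$ is comparable to $h^+$ on $Z_R$, the formula for the heat kernel gives

$$h\le Ce^{-c/t}\text{ on }Z_{1/4},\qquad h\ge ce^{-C/t}\text{ on }Z_R,\qquad\lim_{X\to0}t\log h=-\frac{(1-\eta)^2}{4k}.$$

Fix a large $\gamma$ and divide the radii $\lambda=2^{-j}R$ into three groups.

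If $\lambda<\gamma^{-1}\Lambda^{-1/2}$, then on $Z_\lambda$ we have $\bar\mu=\bar\nu$ and $Mh\le Ce^{-c/(2\lambda^2)}\le C\lambda$. These radii contribute $O(\Lambda^{-1/2})$.

There are $O(\log\Lambda)$ radii with $\lambda>\gamma\Lambda^{-1/2}$. On $Z_R\cap\{t\ge C/\Lambda\}$ we have $\bar\mu=\nu_\infty$ and $Mh\ge M^{1/2}$. By (H₄), $|\mu-\bar\mu|=o(1/\log\Lambda)$ there. Thus $\omega(\lambda)\le C\Lambda^{-1/2}/\lambda+o(1/\log\Lambda)$, and these radii contribute at most $C/\gamma+o(1)$.

The number of remaining radii is bounded in terms of $\gamma$. Substituting $(x,t)=(\Lambda^{-1/2}y,\Lambda^{-1}\tau)$, we find

$$\Lambda^{-1}\log(Mh)\to1-\frac{(1-\eta)^2}{4k\tau}.$$

Hence $\mu-\bar\mu\to0$ for almost every $(y,\tau)$. By dominated convergence these radii contribute $o(1)$. Letting $M\to\infty$ and then $\gamma\to\infty$ proves the lemma. □

Next we compute the dipole that the stress $F_z$ extracts from the pattern. For $0<\rho<1$, put

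$$F_z^\rho(x,t)=\rho^{-2d}F_z(x/\rho^2,t/\rho^4)\,\mathbf 1_{\{t>\rho^6\}}.$$

**Lemma 4.3.** *Let $W$ solve (2.2) with $\mu=\nu(Mh)$, $M>1$, and $F=F_z^\rho$. Then $W=0$ for $t\le\rho^6$, and*

$$\|W\|_E\le C\rho^{-5}|z|,\qquad\|\nabla W\|_{q_0}+M^{-1/2}\|\nabla W\|_{L^\infty L^2}\le C\rho^{-10}|z|.\tag{4.5}$$

*If $M$ is large and $\rho$ is small, depending on $R$ and $\eta$, then also*

$$\|\nabla W\|_{L^2(Z_R^c)}\le C_*R^{-d/2}|z|,\tag{4.6}$$

$$\Big|\iint hW-z^{(1)}e_1\Big|\le C_*(R^{1-N}+\eta)|z|.\tag{4.7}$$

*Proof.* By linearity we take $|z|=1$. The bounds (4.5) follow from (4.3) and Proposition 2.2, since $|\mu_t|\le CM$. From (4.3) we also get $\|F\|_1\le C_*$ and $|F|\le C_*|X|^{-d}$.

Let $\mathcal T$ be the solution operator of (2.2) with coefficient $\bar\mu$:

$$\mathcal TG(t)=\int_0^te^{(\int_\tau^t\bar\mu)\Delta}P\operatorname{div}G(\tau)\,d\tau.$$

Then $W=\mathcal TG$ with $G=F+(\mu-\bar\mu)\nabla W$. By the standard bounds for the Oseen kernel, the kernel of $\nabla\mathcal T$ is at most $C_*\max(|x-y|,\sqrt{t-\tau})^{-d}$. Put

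$$f(\lambda)=\|\nabla W\|^2_{L^2(Z_\lambda^c)},\qquad\mathfrak m=\|(\mu-\bar\mu)\nabla W\|_{L^1(Z_R)}<\infty.$$

Let $\lambda/2\le\lambda_1<\lambda_2\le\lambda\le R$, and set $W_1=\mathcal T(G\mathbf 1_{Z_{\lambda_1}})$. The kernel bound and Minkowski's inequality give

$$\|\nabla W_1\|_{L^2(Z_{\lambda_2}^c)}\le C_*(1+\mathfrak m)(\lambda_2-\lambda_1)^{-d/2}.$$

The field $W-W_1$ solves (2.2) with coefficient $\bar\mu$ on $Z_{\lambda_2}$ and $\mu$ elsewhere. Its stress is

$$F\mathbf 1_{Z_{\lambda_1}^c}+(\mu-\bar\mu)\big(\nabla W\,\mathbf 1_{Z_{\lambda_2}\setminus Z_{\lambda_1}}+\nabla W_1\,\mathbf 1_{Z_{\lambda_2}^c}\big).$$

The energy estimate therefore yields

$$f(\lambda_2)\le C_*\big(f(\lambda_1)-f(\lambda_2)\big)+C_*(1+\mathfrak m)^2(\lambda_2-\lambda_1)^{-d}.$$

We use Widman's hole filling device: add $C_*f(\lambda_2)$ to both sides and divide by $1+C_*$. The coefficient of $f(\lambda_1)$ becomes less than one. Iterating along radii with geometrically decreasing gaps [4, Ch. V, Lemma 3.1], we obtain

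$$f(\lambda)\le C_*(1+\mathfrak m)^2\lambda^{-d}\qquad(0<\lambda\le R).$$

The Cauchy–Schwarz inequality on dyadic shells now gives $\mathfrak m\le C_*(1+\mathfrak m)\sum_j\omega(2^{-j}R)$. By Lemma 4.2, $\mathfrak m\to0$ as $M\to\infty$, uniformly in $\rho$ and $z$. This proves (4.6).

For (4.7), note that $\|G\|_{L^2(Z_R^c)}\le C_*R^{-d/2}$. By the energy estimate and (4.2), this part of $G$ contributes at most $C_*R^{1-N}$ to $\iint hW$. The $i$-th component of the remaining contribution is $\iint_{Z_R}G:\Xi_i$, where

$$\Xi_i(\cdot,\tau)=-\int_\tau^\infty\nabla Pe^{(kt+\int_\tau^t\bar\mu)\Delta}(\Theta e_i)\,dt.$$

The integrand is bounded by $C(1+t)^{-(N+1)/2}$. So $\Xi_i$ is uniformly bounded, and by dominated convergence

$$\Xi_i(X)\to-(k+\nu_\infty)^{-1}\nabla P(-\Delta)^{-1}(\Theta e_i)(0)\qquad(X\to0,\ M\to\infty).$$

Moreover $\mathfrak m\to0$, and $F$ concentrates at $X=0$ with total mass tending to $\Sigma_z$ as $\rho\to0$. Since $\Sigma_z$ is symmetric and traceless, differentiating the fundamental solution of the steady Stokes system shows that the remaining contribution tends to

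$$\int\Theta S\,dx,\qquad S(x)=-\frac{c_N}{k+\nu_\infty}\,\frac{(x\cdot\Sigma_zx)\,x}{|x|^{N+2}}.$$

By (4.4), $S(e_1)=z^{(1)}e_1$. Thus $\Theta^+$ contributes $z^{(1)}e_1$ with an error at most $C_*\eta$. The function $\Theta-\Theta^+$ is supported in $|x|\ge R$ and contributes at most $C_*R^{1-N}$. □

**The data.** Define

$$\ell_n=e^{-(1+K\delta)^n},\qquad\rho_n=\ell_n^\delta,\qquad L_n=\rho_n^2\ell_n,\qquad t_n=\rho_n^6\ell_n^2.$$

Then $\ell_{n+1}=\rho_n^K\ell_n$ and $\rho_n^2\le\rho_{n+1}\le\rho_n$. With $b_n=\ell_n^a\rho_n^{-K(N+1+\kappa)}$, put

$$\theta^n(x)=\ell_n^{-a}\Theta(x/\ell_n),\qquad\psi^n(x)=b_n\rho_n^2\Psi(x/L_n).$$

At level $n$, the notation $\xi_1\preceq\xi_2$ means $\xi_1\le C\rho_n^{-C_0}\xi_2$, where $C_0$ depends only on $a$ and $N$. Only finitely many such inequalities occur below. We take $\delta$ so small that each positive power of $\ell_n$ gained in them absorbs the factor $\rho_n^{-C_0}$. These powers depend only on $N,a,r,s,q_0$. In particular $b_n\to0$.

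Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on some ball $B_{2\lambda_0}$. In case (i), let $\zeta\equiv1$. In case (ii), let $\zeta$ be smooth with values in $[0,1]$, zero near $0$ and one on $[1,\infty)$. With sums over $n>n_0$, define

$$
\begin{gathered}
U=\nabla^\perp\Big(\chi\sum e^{\bar\nu t\Delta}\psi^n\Big),\qquad\vartheta=\chi\sum\zeta(t/t_n)e^{kt\Delta}\theta^n,\\
u_0=\sum\nabla^\perp\psi^n,\qquad\theta_0=\zeta(0)\sum\theta^n,\qquad v=\chi\sum t_n^{-1}\zeta'(t/t_n)e^{kt\Delta}\theta^n.
\end{gathered}
$$

By scaling and (1.2), the $n$-th terms contribute to $\mathcal N$ an amount $\preceq\ell_n^{a-1+N/2-s}+\ell_n^{N/2-r-a}$. By (4.1),

$$\mathcal N\to0\qquad\text{as }n_0\to\infty.\tag{4.8}$$

For large $n_0$, all $\theta^n$ and $\psi^n$ are supported in $B_{\lambda_0/2}$. Therefore $U_t-\bar\nu\Delta U$ and $\vartheta_t-k\Delta\vartheta-v$ are uniformly $O(e^{-c/t})$.

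**The approximate solutions.** Put $I_n=[2^{n_0-n},2^{n-n_0+1}]$. Given $n_1>n_0$ and a *seed* $\xi\in I_{n_1}$, set $t_*=t_{n_1}$ and $D_*=\xi\,\ell_{n_1+1}^{N+1+\kappa}e_1$. We solve (1.1) for $t>t_*$ with

$$u(t_*)=U(t_*),\qquad\theta(t_*)=\vartheta(t_*)-\chi D_*\cdot\nabla\Gamma_{kt_*}.$$

Following Leray, we regularize the transporting velocity in both equations. We replace it by the projection $\tilde u$ of $u$ on the first eigenfunctions of $A$.

Galerkin's method gives a solution, with energy bounds independent of $n_0,n_1,\xi$ and of the projection. As the number of eigenfunctions grows, $\tilde u-u$ tends to zero in $L^2$, uniformly in $\xi$, and stays bounded in $L^{2d/N}$. We fix this number so that $\|\tilde u-u\|_3\le\ell_{n_1}^{10}$.

The solution is unique and depends continuously on $\xi$. Indeed, $\tilde u$ is bounded and the data are smooth, so $\nabla\theta$ is bounded by parabolic $L^q$ theory. For the difference $(u^\flat,\theta^\flat)$ of two solutions, the maximum principle and the energy identity give

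$$
\begin{gathered}
\|\theta^\flat(t)\|_{L^\infty}\le\|\theta^\flat(t_*)\|_{L^\infty}+C_{n_1}\int_{t_*}^t\|u^\flat\|_{L^2},\\
\frac d{dt}\|u^\flat\|_{L^2}^2\le C_{n_1}\big(1+\|\nabla u\|_{L^2}^2\big)\big(\|u^\flat\|_{L^2}^2+\|\theta^\flat\|_{L^\infty}^2\big).
\end{gathered}
$$

Gronwall's lemma then applies.

Write

$$w=u-U,\qquad\tilde w=\tilde u-U,\qquad\phi=\theta-\vartheta,\qquad J=\theta\tilde u,$$

and extend these four functions by zero to $t<t_*$. Duhamel's formula for $\chi\phi$ gives, for $|x|\le\lambda_0$ and $t\ge t_*$,

$$\phi(x,t)=-D_*\cdot\nabla\Gamma_{kt}(x)-\int_0^t\!\!\int\nabla\Gamma_{k(t-\tau)}(x-y)\cdot(\chi J)(y,\tau)\,dy\,d\tau+O(e^{-c/t}).\tag{4.9}$$

Here we used that the terms containing derivatives of $\chi$ are bounded in $L^1$ and vanish on $B_{2\lambda_0}$.

For $n_0\le n\le n_1$, the normalized dipole that reaches level $n$ is

$$z_n=\ell_{n+1}^{-(N+1+\kappa)}\Big(D_*+\iint_{\mathcal C_n}J\Big),\qquad\mathcal C_n=B_{\ell_n/4}\times(0,t_n/2).$$

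We shall propagate the following property:

$$
\begin{gathered}
\|w\|_{E([0,t_n])}\le\rho_n\ell_n^{N/2-1+a+\kappa}|z_n|,\qquad\|\phi\|_{E([0,t_n])}\le\ell_n^{(N+\kappa)/2},\\
\iint_{\mathcal C_n}|X||J|\le\rho_n^{20}\ell_n\ell_{n+1}^{N+1+\kappa}|z_n|,\qquad|z_n|\le2z_n^{(1)}.
\end{gathered}\tag{S$_n$}
$$

**Lemma 4.4.** *The parameters can be chosen so that the following holds for all $n_0<n\le n_1$ and all seeds. If $(\mathrm S_n)$ holds and $z_n^{(1)}\in I_n$, then $(\mathrm S_{n-1})$ holds and*

$$|z_{n-1}-z_n^{(1)}e_1|\le\tfrac14z_n^{(1)}.\tag{4.10}$$

*Proof.* Write $\ell=\ell_n$, $\rho=\rho_n$, $\varrho=\rho_{n-1}$, $z=z_n$ and $M=\ell^{-a}$. All terms $o(\cdot)$ refer to $n_0\to\infty$ and are uniform in $n,n_1,\xi$. For large $n_0$ we have $\rho\le|z|\le\rho^{-1}$ and $n\le\rho^{-1}$.

We rescale, keeping the names of functions and sets. Velocities become $\ell u(\ell x,\ell^2t)$, temperatures become $\theta(\ell x,\ell^2t)$, and the buoyancy acquires a factor $\ell^3$. The interval $[t_n,t_{n-1}]$ becomes $[\rho^6,\bar t]$, where $\rho^{-1}\le\bar t=\varrho^{6-2K}\preceq1$. Put

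$$D=\ell^\kappa\rho^{K(N+1+\kappa)}z,\qquad\sigma=b_n|D|=\ell^{5a/4}|z|.$$

Thus $D$ is the rescaled incoming dipole, and $M\sigma=\ell^\kappa|z|$. The estimates in $(\mathrm S_n)$ read

$$\|w\|_{E([0,\rho^6])}\le\rho\sigma,\qquad\|\phi\|_{E([0,\rho^6])}\le\ell^{\kappa/2},\qquad\iint_{\mathcal C_n}|X||J|\le\rho^{20}|D|.\tag{4.11}$$

We call a function *negligible* on a set if it is $O(\ell^{10})$ there. The rescaled volume and the factors multiplying such functions below are $\preceq\ell^{-4}$, so they contribute $o(\sigma)$. The residuals of $U$ and $\vartheta$ and the remainder in (4.9) are negligible for $t\le\bar t$.

*Step 1: the reference fields.* Let $\mathcal R=(\Omega\times(0,\bar t))\setminus\mathcal C_n$. Define

$$\mathcal O_n=B_{1/8}\times(0,\rho^2),\qquad\mathcal O_n'=B_{1/4}\times(0,\rho^2),$$

and, for $n_0<j<n$,

$$\mathcal O_j=\{L_j/2<\ell|x|<3L_j\}\times(0,\bar t),\qquad\mathcal O_j'=\{L_j/4<\ell|x|<4L_j\}\times(0,\bar t).$$

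Let $\mathcal O$ and $\mathcal O'$ be the respective unions over $n_0<j\le n$.

On $\mathcal R$, the terms of $U,\nabla U,\vartheta$ with index $j>n$ have a negligible sum. For $t\ge\rho^6/2$, this follows from (2.1), since $(\ell_j/\sqrt{t_n})^m\le\rho_j^m\le\ell_j^{20}$. For earlier times we have $|x|\ge1/4$, and Gaussian decay applies.

For $j\le n$, the $j$-th vortex and its gradient are negligible outside $\mathcal O_j$. For $j=n$ and $t\ge\rho^2$, this is again (2.1). In the other cases it is Gaussian decay, since $L_j/\ell\ge\sqrt{\bar t}/\varrho$ for $j<n$.

The $j$-th pattern starts in $\ell_j/2\le\ell|x|\le2R_1\ell_j$. For $j\le n$, Gaussian decay makes it negligible on $\mathcal O'$. For $j<n$, it is also negligible on $|x|\le\varrho^{-K}/4$. Consequently, on $\mathcal R$:

- $U$ and $\nabla U$ are negligible outside $\mathcal O$;
- $\vartheta$ is negligible on $\mathcal O'$;
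- $\vartheta-\zeta(t/\rho^6)Mh$ is negligible for $|x|\le\varrho^{-K}/4$.

For $j\le n$, the $j$-th vortex and its gradient are $\preceq\ell\,\ell_j^{a-1}$. The $L^2$ norm of that gradient is $\preceq\ell^{2-N/2}\ell_j^{a-2+N/2}$. Since $a<1$, summation gives

$$|\vartheta|\preceq M,\quad|U|+|\nabla U|\preceq\ell^a\ \text{ on }\mathcal R,\qquad\|\nabla U(t)\|_{L^2}\preceq\ell^{a/2}\ \text{ for }\rho^6\le t\le\bar t.\tag{4.12}$$

*Step 2: the comparison field.* Let $U^n$ be the whole space heat flow of the $n$-th vortex, and let $\Phi=-D\cdot\nabla\Gamma_{kt}$. By scaling,

$$F:=\nu'(0)\Phi\,\nabla U^n\,\mathbf 1_{\{t>\rho^6\}}=F^\rho_{b_nD}.$$

Let $W$ be the field of Lemma 4.3 for this stress. Its estimates hold with $\sigma$ in place of $|z|$.

To move $W$ into $\Omega$, let $\Upsilon_{ij}=\Delta^{-1}(\partial_jW_i-\partial_iW_j)$ and

$$\widehat W=\operatorname{div}(\chi\Upsilon)=\chi W+\Upsilon\nabla\chi.$$

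This field is solenoidal because $\Upsilon$ is antisymmetric. Both $\Upsilon_t$ and the pressure of $W$ are images of $\mu\nabla W+F$ under bounded Fourier multipliers. Their $L^2$ norms are therefore $\preceq\sigma$, and so is the norm of $\Upsilon$ in $L^\infty(0,\bar t;H^1)$. Since $|\nabla\chi|+|\nabla^2\chi|\le C\ell$, we obtain in $\Omega\times(0,\bar t)$

$$\widehat W_t=P\operatorname{div}\big(\chi(\mu\nabla W+F)\big)+Pf,\qquad\|f\|_2+\|\nabla\widehat W-\chi\nabla W\|_{L^\infty L^2}\preceq\ell\sigma.\tag{4.13}$$

Put $Y=w-\widehat W$, so that $\|Y(\rho^6)\|_{L^2}\le\rho\sigma$. Let $t'\le\bar t$ be maximal with $\|Y\|_{E([\rho^6,t'])}\le\sigma$. Up to time $t'$,

$$\|w\|_E\le C\rho^{-5}\sigma,\qquad\|\tilde w\|_2+\|\tilde w\|_3\preceq\sigma,\qquad\|\phi\|_E\le C\ell^{\kappa/2}.\tag{4.14}$$

The first two bounds follow from (4.5), (4.11) and the choice of the projection. For the third, test

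$$\phi_t-k\Delta\phi+\tilde u\cdot\nabla\phi=-\operatorname{div}(\vartheta U+\vartheta\tilde w)+\text{negligible terms}$$

with $\phi$ on $(\rho^6,t')$. By Step 1, one factor of $\vartheta U$ is always negligible, and $\|\vartheta\tilde w\|_2\preceq M\sigma\preceq\ell^\kappa$.

*Step 3: the temperature inside the vortices.* We claim that, on $(\rho^6,t')$,

$$\|(\nu(\theta)-\bar\nu)\nabla U-\chi F\|_2=o(\sigma).\tag{4.15}$$

Only points of $\mathcal O$ matter, and there $\theta-\phi$ is negligible. We split the integral in (4.9) into three parts.

First take $\mathcal C_n$, together with the term containing $D_*$. Since $\tau\le t/2$ there, Taylor's formula and (4.11) show that this part differs from $\Phi$ by at most

$$Ct^{-d/2}\rho^{20}|D|\le C\rho^5|D|.$$

As $\|\nabla U^n\|_2\le Cb_n$, the resulting error on $\mathcal O_n$ is at most $C\rho^5\sigma$. On $\mathcal O_j$ with $j<n$, both this part and $\Phi$ are negligible.

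Next take $\mathcal R\setminus\mathcal O'$. The kernel is $O(e^{-c/\rho})$ there, and $\|J\|_1\le C\ell^{-N-1}$. So this part is negligible.

Finally, on $\mathcal R\cap\mathcal O'$ we have $|J|\le|\phi\tilde w|+|\phi U|+|\vartheta|(|U|+|\tilde w|)$, with $\vartheta$ negligible. The norms of $\nabla\Gamma_{kt}$ in $L^1$ and $L^{6/5}$ of $\mathbb R^N\times(0,\bar t)$ are $\preceq1$. By Young's inequality, (4.12) and (4.14), this part has $L^2$ norm

$$\preceq\|\phi\|_3\|\tilde w\|_3+\ell^a\|\phi\|_2+\ell^2\preceq\ell^a.$$

Its product with $\nabla U$ has norm $\preceq\ell^{2a}$, which is $o(\sigma)$.

Thus $\|(\theta-\Phi)\nabla U\|_2=o(\sigma)$. We also have

$$|\nu(\theta)-\bar\nu-\nu'(0)\Phi|\le C\big(|\theta-\Phi|+\Phi^2\big),\qquad\|\Phi^2\nabla U\|_2\preceq\ell^\kappa\sigma.$$

By Step 1, $\|\nu'(0)\Phi\nabla U-\chi F\|_2=o(\sigma)$. This proves (4.15).

*Step 4: the velocity.* Up to a negligible term, $Y$ satisfies

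$$Y_t-P\operatorname{div}(\nu(\theta)\nabla Y)+P(\tilde u\cdot\nabla Y)=P\operatorname{div}\mathcal F+P\big(\ell^3\alpha\theta g-f-(U+\tilde w)\cdot\nabla(U+\widehat W)\big),$$

where

$$\mathcal F=\big[(\nu(\theta)-\bar\nu)\nabla U-\chi F\big]+\nu(\theta)\big(\nabla\widehat W-\chi\nabla W\big)+\chi(\nu(\theta)-\mu)\nabla W.$$

The first two terms of $\mathcal F$ are $o(\sigma)$ in $L^2$, by (4.15) and (4.13). Outside $Z_R$, the third has norm at most $C_*R^{-d/2}\sigma$, by (4.6). Inside $Z_R$ we have $|\nu(\theta)-\mu|\le C\min(1,|\phi|)$ up to a negligible term, and

$$\|\min(1,|\phi|)\nabla W\|_2\le\|\phi\|_2^{1-2/q_0}\|\nabla W\|_{q_0}\preceq\ell^{\kappa(1/2-1/q_0)}\sigma.$$

The other sources satisfy

$$
\begin{gathered}
\|\ell^3\theta g\|_{L^1L^2}\preceq\ell^{3/2},\qquad\|U\cdot\nabla U\|_{L^1L^2}\preceq\ell^{3a/2},\\
\|U\cdot\nabla\widehat W+\tilde w\cdot\nabla U\|_{L^1L^2}\preceq\ell^a\sigma,\\
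\|\tilde w\cdot\nabla\widehat W\|_{L^2L^{6/5}}\le\|\tilde w\|_{L^2L^3}\|\nabla\widehat W\|_{L^\infty L^2}\preceq M^{1/2}\sigma^2.
\end{gathered}
$$

Each of these is $\preceq\ell^{a/4}\sigma$. Testing with $Y$ and using $\|Y\|_{L^2L^6}\preceq\|Y\|_E$, we get

$$\|Y\|_{E([\rho^6,t'])}\le\big(C_*R^{-d/2}+o(1)\big)\sigma.\tag{4.16}$$

For large $R$ and $n_0$, the right side is less than $\sigma/2$. By continuity, $t'=\bar t$.

*Step 5: the outgoing dipole.* In the present units,

$$z_{n-1}=\ell^{-\kappa}\Big(D+\iint_{\mathcal C_{n-1}\setminus\mathcal C_n}J\Big).$$

On $\mathcal C_{n-1}\setminus\mathcal C_n$ we have $\chi=1$, and both $|X|$ and the measure of the set are $\preceq1$. Step 1 and (4.14) give there

$$J=\zeta(t/\rho^6)Mhw+J',\qquad\iint(1+|X|)|J'|\preceq\ell^a.$$

The last integral is therefore $o(M\sigma)$, and so is $|D|$. By (4.11), the times $t<\rho^6$ also contribute $o(M\sigma)$.

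For later times, $w=W+Y$. By (4.2) and (4.16), the contribution of $Y$ is at most $(C_*R^{1-N}+o(1))M\sigma$. By (2.1) and Gaussian decay, the $L^1L^2$ norm of $h$ outside $\mathcal C_{n-1}$ is $o(\rho^5)$. Hence the integral of $MhW$ may be extended to $\mathbb R^N\times(0,\infty)$ with an error $o(M\sigma)$. Since $Mb_nD=\ell^\kappa z$, estimate (4.7) yields

$$|z_{n-1}-z^{(1)}e_1|\le\big(C_*(R^{1-N}+\eta)+o(1)\big)|z|.$$

We choose $R,\eta$ and then $n_0$ so that the right side is at most $|z|/8$. This gives (4.10). It follows that $|z_{n-1}|\le2z_{n-1}^{(1)}$ and $|z_{n-1}|\ge3|z|/8$.

It remains to check the first three inequalities of $(\mathrm S_{n-1})$. Since $K\ge Ka=32$, in the present units they follow from

$$\|w\|_E\le\tfrac38\varrho^{-31}\sigma,\qquad\|\phi\|_E\le\varrho^{-K}\ell^{\kappa/2},\qquad\iint_{\mathcal C_{n-1}}|X||J|\le\tfrac38\varrho^{-12}M\sigma.$$

By (4.2), (4.11), (4.14) and $\rho\ge\varrho^2$, the left sides are at most $C\varrho^{-10}\sigma$, $C\ell^{\kappa/2}$ and $C\varrho^{-10}M\sigma$, respectively. So all three hold for large $n_0$. □

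### 4.1. Proof of Theorem 4.1

Fix the parameters as in Lemma 4.4. Using (4.8), take $n_0$ so large that also $\mathcal N<\varepsilon$ and $t_{n_0}<T$. The data $u_0,\theta_0,v$ are now fixed. They depend on neither $n_1$ nor the seed.

Let $n_1>n_0$. We claim that for each $n=n_1,\dots,n_0$ there is a compact interval of seeds on which $(\mathrm S_n)$ holds, and which the continuous map $\xi\mapsto z_n^{(1)}$ sends onto $I_n$.

For $n=n_1$, take all of $I_{n_1}$. Then $z_{n_1}=\xi e_1$, $w=0$ up to time $t_*$, and $J=0$ on $\mathcal C_{n_1}$. Moreover,

$$\|\phi(t_*)\|_{L^2}\le C|D_*|t_*^{-d/4}\le\ell_{n_1}^{(N+\kappa)/2}.$$

Suppose the claim holds for some $n>n_0$. By Lemma 4.4, $(\mathrm S_{n-1})$ holds on the same interval of seeds. By (4.10), $z_{n-1}^{(1)}$ takes there a value at most $\frac54\min I_n<\min I_{n-1}$. It also takes a value at least $\frac34\max I_n>\max I_{n-1}$. Some compact subinterval is therefore mapped onto $I_{n-1}$, and the claim follows.

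Now fix $\lambda\in I_{n_0}=[1,2]$. For each $n_1$, choose a seed with $z_{n_0}^{(1)}=\lambda$, and let $n_1\to\infty$. Then $t_*\to0$, $D_*\to0$ and $\|\tilde u-u\|_3\to0$. The data at time $t_*$ converge strongly in $L^2$ to $(u_0,\theta_0)$.

By the energy bounds and the Aubin–Lions lemma, a subsequence converges weakly in the energy spaces, strongly in $L^2(Q)$, and almost everywhere. Since $\nu$ is bounded and continuous, the limit $(u_\lambda,\theta_\lambda)$ solves (1.1). The energy inequalities follow from the energy identities of the approximations by lower semicontinuity.

Finally, $J\to\theta_\lambda u_\lambda$ in $L^1(Q)$, so

$$\iint_{\mathcal C_{n_0}}\theta_\lambda\,u_\lambda\cdot e_1=\lambda\,\ell_{n_0+1}^{N+1+\kappa}.$$

Different values of $\lambda\in[1,2]$ thus give different Leray–Hopf solutions with the same data. □

## 5. Extensions and Remarks

Since $p(r)\uparrow2$ as $r\uparrow1$, case (ii) of Theorem 4.1 has a direct consequence for control problems. Assume (H₁)–(H₄), let $1\le p<2$, and take $\theta_0=0$. Every ball about zero in $L^p(Q)$ contains a control with a continuum of states, for a suitable initial velocity. This velocity can be taken arbitrarily small in $V$ if $N=3$, and in $H$ if $N=2$. An extension of [2] to weak solutions and such controls must therefore allow a multivalued control-to-state map. We do not claim that an optimal control has several states.

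The buoyancy enters the construction only as an error term, so $g=0$ is allowed. The local Reynolds number of the $n$-th vortex is of order $b_n\rho_n^2$, which tends to zero. The loss of uniqueness comes from the term $\nu(\theta)\nabla u$ together with the transport of heat.

Some questions are left open. In case (i), the initial temperature is unbounded above and below, and the proof uses its vanishing moments. We do not treat bounded or nonnegative temperatures. Theorem 3.1 requires a viscosity of small oscillation. For a law of large oscillation, Theorem 4.1 still shows that $r+s\ge N-1$ is necessary for small data uniqueness in the range $0\le r,s<N/2$, but we do not know whether it is sufficient.

## References

[1] D. Albritton, E. Brué, M. Colombo, Non-uniqueness of Leray solutions of the forced Navier–Stokes equations, Ann. of Math. 196, pp. 415–455, 2022.

[2] J.L. Boldrini, E. Fernández-Cara, M.A. Rojas-Medar, A mathematical analysis of an optimal control problem for a generalized Boussinesq model for viscous incompressible flows, IMECC-UNICAMP report, 2005. See also Rev. Mat. Complut. 20, pp. 339–366, 2007.

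[3] M.P. Coiculescu, S. Palasek, Non-uniqueness of smooth solutions of the Navier–Stokes equations from critical data, arXiv:2503.14699.

[4] M. Giaquinta, Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems, Princeton University Press, 1983.

[5] Y. Giga, Domains of fractional powers of the Stokes operator in $L_r$ spaces, Arch. Rational Mech. Anal. 89, pp. 251–265, 1985.

[6] Z. He, X. Liao, On the two-dimensional Boussinesq equations with temperature-dependent thermal and viscosity diffusions in general Sobolev spaces, Z. Angew. Math. Phys. 73, article 16, 2022; arXiv:2107.04489.

[7] T.Y. Hou, X. Qin, P. Song, W. Zhang, A viscous cascade construction of nonunique Leray–Hopf solutions to the unforced 3D Navier–Stokes equations, arXiv:2611.06117.

[8] T.Y. Hou, Y. Wang, C. Yang, Nonuniqueness of Leray–Hopf solutions to the unforced incompressible 3D Navier–Stokes equation, arXiv:2509.25116.

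[9] H. Koch, V.A. Solonnikov, $L_q$-estimates of the first-order derivatives of solutions to the nonstationary Stokes problem, in Nonlinear Problems in Mathematical Physics and Related Topics I, Kluwer/Plenum, 2002.

[10] S.A. Lorca, J.L. Boldrini, The initial value problem for a generalized Boussinesq model, Nonlinear Anal. 36, pp. 457–480, 1999.

[11] N.G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, Ann. Scuola Norm. Sup. Pisa 17, pp. 189–206, 1963.

[12] S. Palasek, Non-uniqueness in the Leray–Hopf class for a dyadic Navier–Stokes model, arXiv:2407.06179.

[13] J. Serrin, The initial value problem for the Navier–Stokes equations, in Nonlinear Problems, University of Wisconsin Press, pp. 69–98, 1963.

[14] C. Wang, Z. Zhang, Global well-posedness for the 2-D Boussinesq system with the temperature-dependent viscosity and thermal diffusivity, Adv. Math. 228, pp. 43–62, 2011.
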